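# Exact minimax risk and sharp adaptation for the prior density of directional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotic minimax $L^2$ risk, with its exact constant, for estimating a prior density in a Sobolev ball on $S^d$, $d\ge2$. The result holds for every known rotationally invariant sampling distribution that identifies the prior, with no decay condition on its Legendre coefficients. One estimator attains this risk on all Sobolev balls at once. When the errors are random rotations with a known identifying law and the smoothness exceeds $d/2$, we obtain the minimax rate in every case, and the exact constant under a weak condition on the singular values. That constant can exceed Pinsker's constant for white noise.

*Key words and phrases.* Deconvolution, empirical Bayes, Pinsker's constant, spherical harmonics, Stein shrinkage.

## 1. Introduction

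Suppose that directions $\mu_1,\dots,\mu_n$ are drawn from an unknown prior density $\pi$ on the sphere $S^d$, and that each is seen only through a perturbed copy $X_i$. An empirical Bayes analysis has to learn $\pi$ from these copies. Healy and Kim (1996) studied this problem on $S^2$ for a continuous sampling density $f(\mu^tx)$. Their Theorem 3.3 assumes that the Legendre coefficients satisfy $|\hat f_0^l|^2\ge Cl^{-u}$ and that $\pi$ has $s\ge1$ square integrable derivatives. It bounds the risk of a series estimator, whose cutoff depends on $s$, by $O(n^{-2s/(2s+3+u)})$.

Healy, Hendriks and Kim (1998) extended the method to errors that are random rotations. Kim and Koo (2000, 2002) established optimal rates for smooth and supersmooth errors, and Kim, Koo and Park (2004) found the exact constant in the supersmooth case. Kerkyacharian, Pham Ngoc and Picard (2011) gave adaptive $L^p$ rates with logarithmic factors. In the white noise version of the problem, Koo and Kim (2008) obtained exact constants and sharp adaptation under polynomial or exponential decay. For direct observations, Klopp and Noskov (2026) derived minimax rates over classes defined by the energies of whole eigenspaces.

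These optimality results for deconvolution prescribe the rate at which the error transform decays. Simple distributions need not have such a rate. For the uniform distribution on a cap of radius $30^\circ$, every sixth coefficient is smaller than its neighbours by a factor of order $l$. Johnstone and Raimondo (2004) analysed the corresponding difficulty on the circle. Even under polynomial decay, we know of no earlier exact constant for spherical deconvolution from a sample.

Our purpose is to remove the decay assumptions and obtain exact constants. Throughout, the loss is $L^2$ and the sampling distribution is known and identifies the prior. Under rotational invariance we need no further assumption on it. For random rotations without invariance, we assume smoothness $s>d/2$. There the exact constant needs a weak spectral condition, and adaptation needs bounded condition numbers. The constant then involves an extra optimization, because a prior can put its mass where deconvolution is noisiest.

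Several of our tools are classical. The filter and the Gaussian least favourable prior are due to Pinsker (1980), and the use of the van Trees inequality for such bounds follows Belitser and Levit (1995). Our estimator is a penalized blockwise Stein rule, as in Cavalier and Tsybakov (2002); see Rigollet (2006) for Stein's method in density estimation. Eigenspaces serve as blocks in Klopp and Noskov (2026) and in Delattre, Hoffmann, Picard and Vareschi (2012), who also suggest Bousquet's inequality for the sampling model. Our limit on adaptation uses the two-point argument of Brown and Low (1996); compare Tsybakov (2000).

The paper is arranged as follows.

Section 2 collects facts about spherical harmonics. In Section 3 we define the estimator and state the theorems, including one showing that the range of adaptation cannot be enlarged.

In Section 4 we evaluate the risk for Fisher–von Mises distributions, spherical caps and an anisotropic error. Section 5 comments on computation.

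The theorems are proved in Section 6, and three lemmas are proved in the Appendix.

## 2. Harmonic analysis on the sphere

The facts used here can be found in Dai and Xu (2013). Unless stated otherwise, $d\ge2$. Integrals over $S^d$ refer to the uniform probability measure. We write $\|\cdot\|$ for the $L^2$ norm of a function and for the norm of an operator, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

The space $\mathcal H_l$ of real harmonics of degree $l$ has dimension $N_l\asymp l^{d-1}$, with $N_l\ge2l+1$. Every orthonormal basis $(Y_{lj})$ of it satisfies the addition formula
$$Z_l(x,y):=\sum_jY_{lj}(x)Y_{lj}(y)=N_lP_l(x^ty).\tag{1}$$
Here $P_l$ is the Gegenbauer polynomial (Legendre when $d=2$), normalized so that $|P_l|\le P_l(1)=1$. Thus $\|Z_l(x,\cdot)\|^2=N_l$, and $\|h\|_\infty\le N_l^{1/2}\|h\|$ on $\mathcal H_l$. The product of an element of $\mathcal H_l$ with a polynomial of degree at most $L$ contains only degrees $k$ with $|k-l|\le L$.

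Let $h_l$ be the projection of $h$ on $\mathcal H_l$. For $s>0$ put
$$e_l(h)=\|h_l\|^2,\qquad a_l=\{l(l+d-1)\}^{s/2},\qquad \|h\|_s^2=\sum_{l\ge1}a_l^2e_l(h).$$
Sums over degrees start at $l=1$.

**Lemma 2.1.** *Let $e_1,\dots,e_L\ge0$ have sum $\sigma^2$, and put*
$$h_z=\sum_{l\le L}(e_l/N_l)^{1/2}\sum_jz_{lj}Y_{lj}.\tag{2}$$
*Then $\|h_z\|_\infty\le\sigma|z|$. If $z$ is standard Gaussian, then $E\|h_z\|_\infty\le C_d\,\sigma\sqrt{\log2L}$.*

## 3. Estimation

We consider two models for $X$ given $\mu$.

In the *invariant model*, $\mu^tX$ has an arbitrary known law $F$ on $[-1,1]$. Given $\mu^tX=t$, the point $X$ is uniform on $\{x:\mu^tx=t\}$. This is the model of Healy and Kim (1996), except that no density is required.

In the *rotation model*, $X=\Gamma\mu$, where $\Gamma$ is independent of $\mu$ and has an arbitrary known law on $SO(d+1)$.

In both models $X_1,\dots,X_n$ are independent with density $T\pi$. The operator $T$ preserves positivity, satisfies $T1=1$, is a contraction on $L^2$ and $L^\infty$, and maps each $\mathcal H_l$ into itself. Let $T_l$ be its restriction to $\mathcal H_l$. The prior is identifiable exactly when every $T_l$ is invertible. In the invariant model the Funk–Hecke formula gives $T_l=\lambda_lI$, where $\lambda_l=\int P_l\,dF$.

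When $T_l$ is invertible, define
$$V_{li}=T_l^{-1}Z_l(X_i,\cdot),\qquad U_l=\frac1n\sum_iV_{li},\qquad \hat v_l=\frac1{n^2}\sum_i\|V_{li}\|^2.$$
Then $EU_l=\pi_l$ and
$$E\|U_l-\pi_l\|^2\le v_l(\pi):=E\hat v_l=\frac1n\int\|T_l^{-1}Z_l(x,\cdot)\|^2\,T\pi(x)\,dx.$$
Write $v_l=v_l(1)=\|T_l^{-1}\|_{HS}^2/n\ge N_l/n$, with $v_l=\infty$ if $T_l$ is singular. In the invariant model, $\hat v_l=v_l(\pi)=v_l=N_l/(n\lambda_l^2)$.

The estimator of Healy and Kim is $1+\sum_{l\le L}U_l$. To replace the cutoff, fix $\delta_l\to0$ with $N_l^{-1/8}\le\delta_l\le1$. The default choice is $\delta_l=8/(8+\log N_l)$. Put
$$\tilde U_l=\Big(1-\frac{(1+\delta_l)\hat v_l}{\|U_l\|^2}\Big)_+U_l,\qquad
\hat\pi=1+\sum_{l:\,v_l\le e^{-N_l}}U_l+\sum_{l:\,e^{-N_l}<v_l\le1}\tilde U_l.\tag{3}$$

A *spectral class* $\mathcal P$ consists of all square integrable densities with $\Phi(e(\pi))\le1$. Here $\Phi$ maps nonnegative sequences $(e_l)_{l\ge1}$ to $[0,\infty]$ and satisfies two conditions.

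- **(C1)** $\Phi$ is nondecreasing and subadditive, and $\Phi(te)=t^q\Phi(e)$ for some $q\in(0,1]$. It is finite and positive at each coordinate vector $1_l$.
- **(C2)** For some $p>1$ and $C_0$, the inequality $\Phi(e)\le1$ implies $\sum_{l\ge L}e_l\le C_0(\log2L)^{-p}$ for all $L\ge1$.

The largest energy that $\Phi$ allows in degree $l$ is $w_l=\Phi(1_l)^{-1/q}$, and $w_l\to0$.

The principal example is the Sobolev ball $\mathcal W$ of densities with $\|\pi\|_s^2\le Q$, for any $s,Q>0$. Other examples are Besov balls $B^s_{2,r}$ defined by dyadic sums of the $e_l$, Gevrey classes $\sum\exp(\alpha l^r)e_l\le Q$, and classes $\sum a_l\sqrt{e_l}\le Q$ of the kind studied by Klopp and Noskov (2026).

Let $R_n(\tilde\pi,\mathcal P)=\sup_{\pi\in\mathcal P}E\|\tilde\pi-\pi\|^2$, and let $R_n(\mathcal P)$ be its infimum over all estimators. With $H(e,v)=ev/(e+v)$ and $H(e,\infty)=e$, define
$$\rho_n(\mathcal P)=\sup_{\Phi(e)\le1}\sum_lH(e_l,v_l).$$
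For Sobolev balls, $\rho_n(\mathcal W)=\Pi(v,Q)$ is given by Pinsker's formula. For a sequence $u$ of finite positive numbers,
$$\begin{aligned}
\Pi(u,Q):&=\sup_{\sum a_l^2e_l\le Q}\sum_lH(e_l,u_l)\\
&=\inf_{t>0}\Big\{Qt^2+\sum_lu_l(1-ta_l)_+^2\Big\}=\sum_lu_l(1-t_0a_l)_+,
\end{aligned}\tag{4}$$
where $t_0$ solves $\sum a_l^2u_l\{(t_0a_l)^{-1}-1\}_+=Q$. Indeed, $H(e,u)=\min_w\{(1-w)^2e+w^2u\}$ shows that the supremum is at most the infimum. Equality holds at $t=t_0$ and $e_l=u_l\{(t_0a_l)^{-1}-1\}_+$.

We can now state the results. The notation $x_n\sim y_n$ means $x_n/y_n\to1$.

**Theorem 3.1.** *In the invariant model with $d\ge2$, let $F$ be any law, possibly depending on $n$, such that*
$$n\lambda_l^2\to\infty\quad\text{for each fixed }l.\tag{5}$$
*Then $R_n(\mathcal P)\sim\rho_n(\mathcal P)\to0$ for every spectral class $\mathcal P$.*

For fixed $F$, condition (5) is just identifiability. In general it is necessary for consistency. If it fails at $l$, take a small $h\in\mathcal H_l$. The samples generated by the priors $1$ and $1+h$ then have bounded $\chi^2$ distance along a subsequence.

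**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the estimator (3) satisfies $R_n(\hat\pi,\mathcal P)\sim R_n(\mathcal P)$ for every spectral class such that either*

(a) *$\log(1/w_l)=o(\delta_l^2N_l^{1/2})$; or*

(b) *the densities in $\mathcal P$ are uniformly bounded and $\log(1/w_l)=o(\delta_l^2N_l)$.*

With the default $\delta_l$, this covers all the Sobolev and Besov balls above and all Gevrey classes with $0<r<d-1$. The exponent $d-1$ is optimal, as the next theorem shows. It also applies to the circle, where $N_l=2$.

**Theorem 3.3.** *Let $d\ge1$ and $\tau>0$. Let $\mathcal W$ be a Sobolev ball and $\mathcal P$ a spectral class with $\liminf_le^{\tau N_l}a_l^2w_l=0$. There is a continuous positive sampling density $f(\mu^tx)$, with all $\lambda_l>0$, under which $R_n(\tilde\pi,\mathcal P)=O(R_n(\mathcal P))$ implies*
$$\limsup_{n\to\infty}R_n(\tilde\pi,\mathcal W)/R_n(\mathcal W)\ge1+\tau.$$

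Let $d\ge2$ and let $\mathcal P$ be a spectral class of uniformly bounded densities. Since $\delta_l$ may decrease arbitrarily slowly, the last two theorems give a criterion. An estimator that is asymptotically minimax on both $\mathcal P$ and $\mathcal W$ exists for every identifying $F$ *if and only if* $\log(1/w_l)=o(l^{d-1})$. On the circle, such adaptation already fails for two Sobolev balls of different smoothness.

In the rotation model the variances depend on the prior, and the relevant quantity is
$$\rho_n^*=\sup_{g\in\mathcal W}\Pi\big(v(g),\,Q-\|g\|_s^2\big).$$

**Theorem 3.4.** *In the rotation model with $d\ge2$, fix any law of $\Gamma$ for which all $T_l$ are invertible, and let $s>d/2$.*

(i) *For an absolute constant $c_0>0$,*
$$c_0\le\liminf R_n(\mathcal W)/\rho_n^*\le\limsup R_n(\mathcal W)/\rho_n^*\le1.$$

(ii) *We have $R_n(\mathcal W)\sim\rho_n^*$ if, for every $\eta>0$,*
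$$\|T_l^{-1}\|^2=o\Big(\sum_{k\le(1+\eta)l}\|T_k^{-1}\|_{HS}^2\Big)\quad\text{as }l\to\infty.\tag{6}$$

(iii) *If $\sup_l\|T_l\|\,\|T_l^{-1}\|<\infty$, then (6) holds and $R_n(\hat\pi,\mathcal W)\sim R_n(\mathcal W)$.*

Condition (6) says that no single direction carries a fixed share of the accumulated variance. It holds whenever $\|T_l^{-1}\|$ is nondecreasing. The smooth errors of Kim and Koo (2002) satisfy the assumption of (iii). Their supersmooth errors satisfy (6), because $\log\|T_l^{-1}\|$ is then asymptotic to a multiple of a positive power of $l$. We have not determined the constant when (6) fails.

## 4. Applications

In this section the class is $\mathcal W$, and $\Sigma_L=\sum_{l\le L}v_l$. We begin with two ways of evaluating $\rho_n$. First,
$$H(Q/a_L^2,\Sigma_L)\le\rho_n\le\Sigma_L+Q/a_{L+1}^2.\tag{7}$$
The left side comes from $e_l=Qv_l/(a_L^2\Sigma_L)$ for $l\le L$, and the right side from $H(e,v)\le\min(e,v)$. The hypothesis of Healy and Kim gives $n\Sigma_L=O(L^{u+3})$. Hence $\hat\pi$ attains their rate for every $s>0$ without knowing $s$.

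Second, suppose that the error law is fixed and $n\Sigma_L\sim AL^\nu$. Writing $t_0=L^{-s}$ in (4) and summing by parts gives
$$nQ\sim\frac{A\nu s\,L^{\nu+2s}}{(\nu+s)(\nu+2s)},\qquad n\rho_n\sim\frac{As\,L^\nu}{\nu+s}.$$
Therefore
$$\rho_n\sim\Big(\frac{As}{n(\nu+s)}\Big)^{2s/(2s+\nu)}\Big(\frac{Q(2s+\nu)}{\nu}\Big)^{\nu/(2s+\nu)}.\tag{8}$$
The examples below are on $S^2$.

### 4.1. Fisher–von Mises distribution

With concentration $\kappa$, we have $\lambda_l=I_{l+1/2}(\kappa)/I_{1/2}(\kappa)>0$, where $I_y$ is the modified Bessel function. Healy and Kim required $\kappa$ to be large. Theorems 3.1 and 3.2 allow every $\kappa>0$, and also let it vary with $n$:
$$R_n(\mathcal W)\sim\begin{cases}
Q\,(2\log\log n/\log n)^{2s},&\kappa\text{ fixed},\\
Q\,\{(1-\alpha(s+1))\kappa\log n\}^{-s},&\kappa=n^\alpha,\ 0<\alpha<1/(s+1),\\
\text{the right side of (8) with }A=1,\ \nu=2,&\kappa n^{-1/(s+1)}\to\infty.
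\end{cases}$$

To verify this we use the bounds of Amos (1974), which also give (5):
$$\operatorname{arsinh}(y/\kappa)\le\log\{I_y(\kappa)/I_{y+1}(\kappa)\}\le\operatorname{arsinh}((y+1)/\kappa),\qquad y\ge0.$$
In the first two cases, write the asserted value as $QL^{-2s}$ and take $l=\lfloor xL\rfloor$ with $x>0$ fixed. Then $\log\lambda_l^{-2}$ is asymptotic to $2l\log l$ and to $l^2/\kappa$, respectively. So $L^{2s}\Sigma_l$ equals $n^{x-1+o(1)}$ and $n^{(x^2-1)(1-\alpha(s+1))+o(1)}$, respectively. Now apply (7) with $x$ on either side of $1$.

In the third case, $\lambda_l\to1$ uniformly for $l=O(n^{1/(2s+2)})$. Since $v_l\ge N_l/n$, formula (4) gives the same asymptotic value as for direct observations.

### 4.2. Uniform distribution on a cap

In this subsection $\pi$ denotes the number. For a cap of angular radius $\theta\in(0,\pi)$,
$$\lambda_l=(1+\cos\theta)P_l'(\cos\theta)/\{l(l+1)\}.$$
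Two terms of Darboux's expansion [Szegő (1975), Section 8.21] give
$$\lambda_l^2=(1+o(1))\frac{2(1+\cos\theta)^2}{\pi l^3\sin^3\theta}\{\cos\psi_l+O(l^{-2})\}^2,\qquad
\psi_l=\Big(l+\frac12\Big)\theta-\frac{3\pi}4+\frac{3\cot\theta}{8l}.$$

The radii $60^\circ$ and $30^\circ$ both identify the prior. The numbers $y_k=2^kk!P_{k+1}'(x)$ satisfy $y_0=1$, $y_1=3(2x)$ and
$$y_k=(2k+1)(2x)y_{k-1}-4(k^2-1)y_{k-2}.$$
For $2x\in\{1,\sqrt3\}$ it follows that $y_k\equiv(2x)^k\not\equiv0$ modulo $2$ in $\mathbb Z[\sqrt3]$.

At $60^\circ$, the average of $\cos^{-2}\psi_l$ over three consecutive degrees tends to $6$. At $30^\circ$, the degrees $l\equiv1\pmod6$ dominate, and for them $\cos^2\psi_l\sim27/(64l^2)$. Thus $R_n(\mathcal W)$ is given by (8) with
$$(\nu,A)=\Big(5,\frac{\sqrt3\,\pi}{5}\Big)\ \text{ at }60^\circ,\qquad
(\nu,A)=\Big(7,\frac{16\pi(2-\sqrt3)^2}{567}\Big)\ \text{ at }30^\circ.$$

For almost every radius, $n\Sigma_L=L^{6+o(1)}$, so that $R_n(\mathcal W)=n^{-2s/(2s+6)+o(1)}$ by (7). To see this, discard the countably many radii at which some $\lambda_l$ or $\cos\psi_l$ vanishes. For $0<r<1$, the integrals of $|\cos\psi_l|^{-r}$ over a compact interval of radii are bounded for large $l$. Hence $\sum l^{-1/r}|\cos\psi_l|^{-r}<\infty$ almost everywhere, which implies $\sum_{l\le L}\cos^{-2}\psi_l=O(L^{2/r^2})$. Letting $r\uparrow1$ shows that the $O(l^{-2})$ term is negligible and gives the upper bound.

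For almost every $\theta$ and every $\eta>0$, the first $L$ multiples of $\theta/\pi$ have discrepancy $O(L^{-1+\eta})$ modulo $1$ [Kuipers and Niederreiter (1974)]. So some $l\in[L/2,L]$ has $|\cos\psi_l|=O(L^{-1+\eta})$, which gives the lower bound.

### 4.3. An anisotropic Laplace error

Let $s>1$ and $\alpha>0$, and use colatitude $\theta$ and longitude $\phi$. A Brownian motion on $SO(3)$ that diffuses faster about one axis, stopped at an independent exponential time, gives $T=(1-\Delta-\alpha\partial_\phi^2)^{-1}$. The eigenvalue of $T_l^{-1}$ on the complex harmonic $Y_j^l$ is $1+l(l+1)+\alpha j^2$, so Theorem 3.4(iii) applies.

The addition formula yields
$$\sum_j|Y_j^l(x)|^2e^{ij\psi}=N_lP_l(\cos^2\theta+\sin^2\theta\cos\psi).$$
Its second and fourth derivatives at $\psi=0$ show that, uniformly in $x$,
$$\|T_l^{-1}Z_l(x,\cdot)\|^2\sim2l^5k(x),\qquad k=1+\alpha\sin^2\theta+\tfrac38\alpha^2\sin^4\theta.$$
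Apply (8) to the variances $v(g)$, with $\nu=6$ and $A=\frac13\int k\,Tg$. By the monotonicity of $\Pi$, the normalized values converge uniformly in $g$. Hence
$$\lim_{n\to\infty}\frac{R_n(\mathcal W)}{\rho_n(\mathcal W)}
=\max_{g\in\mathcal W}\Big(\frac{\int k\,Tg}{\int k}\Big)^{s/(s+3)}\Big(1-\frac{\|g\|_s^2}{Q}\Big)^{3/(s+3)}>1.$$
For the strict inequality take $g=1+\eta(k-\int k)$ with small $\eta>0$. The first factor gains order $\eta$, since $T$ is positive definite, while the second loses order $\eta^2$.

Now $\rho_n(\mathcal W)$ is Pinsker's value for observing $T\pi$ in white noise of level $n^{-1/2}$. That model therefore gives the wrong constant for this smooth error.

## 5. Computational considerations

In the invariant model, (3) needs the empirical harmonic coefficients of the degrees with $N_l\le n\lambda_l^2$, together with one sum of squares for each degree. No bandwidth has to be selected. On $S^2$, the resulting finite series can be evaluated by the fast transforms described in Healy and Kim (1996).

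The estimate integrates to one but may take negative values. Projecting it on the closed convex set of densities in $L^2$ cannot increase the loss, so the theorems also hold for the projected estimate.

## 6. Proofs of optimality

We use one lemma for upper bounds and one for lower bounds.

**Lemma 6.1.** *In either model, suppose that $v_l\le1$ and $\|T_l\|\,\|T_l^{-1}\|\le K$. Suppose either that $\|\pi\|\le B$ and $D_l=N_l^{1/2}$, or that $\|\pi\|_\infty\le B$ and $D_l=N_l$. Then, with $c,C>0$ depending only on $B$ and $K$,*
$$E\|\tilde U_l-\pi_l\|^2\le(1+C\delta_l)H(e_l(\pi),v_l(\pi))+Cv_l\exp\{-c\delta_l^2\min(D_l,\sqrt n)\}.$$

**Lemma 6.2.** *Let $0<\epsilon<1/4$. Let $A\subset\mathbb R^k$ be compact with standard Gaussian measure at least $1-\epsilon$, and let $A^+$ be its closed $1/\epsilon$-neighbourhood. There is a probability density $\omega$ on $A^+$, depending only on $A$ and $\epsilon$, with the following property.*

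*Let $m_z=m_0+\varphi_z$ be polynomials on $S^d$, with $\varphi_z$ linear in $z$. Suppose that for $z\in A^+$ they are densities satisfying $m_z\ge(1-\epsilon)m$, where $m$ is continuous and positive. If $z$ has density $\omega$ and the sample is drawn from $m_z$, then every statistic $\psi$ and every $b\ne0$ satisfy*
$$E(\psi-\langle b,z\rangle)^2\ge\frac{1-\epsilon}{(1+2\epsilon)^2}\,\frac{|b|^4}{|b|^2+n\int\varphi_b^2/m}.$$

We also record a bound on the cost of leaving some degrees unshrunk. Let $I$ be finite and $M>1$, and suppose that $M^q\Phi(u1_I)\le1-(1-1/M)^q$. Then, whenever $\Phi(e)\le1$,
$$\Big(1-\frac1M\Big)\Big\{\sum_{l\in I}u_l+\sum_{l\notin I}H(e_l,u_l)\Big\}\le\sup_{\Phi(e')\le1}\sum_lH(e_l',u_l).\tag{9}$$
To see this, take $e'=Mu$ on $I$ and $e'=(1-1/M)e$ elsewhere. Then $\Phi(e')\le1$ by (C1). Also $H(Mu,u)\ge(1-1/M)u$, and $H(te,u)\ge tH(e,u)$ for $t\le1$.

**Proof of the upper bounds in Theorems 3.1 and 3.2.** By (5), $v_l\to0$ for each $l$. With (C2), this gives $\rho_n\to0$. Moreover,
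$$\rho_n\ge H(w_l,v_l)\ \text{ for all }l,\qquad \rho_n\ge H(w_1,1/n)\ge c/n.\tag{10}$$

Consider (3) with its thresholds $e^{-N_l}$ and $1$ replaced by $\alpha_l\le\beta_l\le1$. For Theorem 3.2, keep the original thresholds. For Theorem 3.1, take $\beta_l=\min(1,lw_l)$ and $\alpha_l=2^{-l}\beta_l$. Put $D_l=N_l$ in case (b) and $D_l=N_l^{1/2}$ otherwise, noting that (C2) bounds $\|\pi\|$. Since $\delta_l^2D_l\ge N_l^{1/4}$, in every case and for every $c>0$,
$$\sum_l(\alpha_l/w_l)^q<\infty,\qquad w_l/\beta_l\to0,\qquad \sum_l(1+\beta_l/w_l)e^{-c\delta_l^2D_l}<\infty.\tag{11}$$

Let $I_0,I_1,I_2$ be the sets of degrees with $v_l\le\alpha_l$, with $\alpha_l<v_l\le\beta_l$ and with $v_l>\beta_l$. The first two sets are finite, and the least element of $I_1\cup I_2$ tends to infinity. Write $e_l=e_l(\pi)$.

On $I_2$ the squared error is $e_l=(1+e_l/v_l(\pi))H(e_l,v_l(\pi))$. Here $e_l/v_l(\pi)\le w_l/\beta_l\to0$ uniformly.

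On $I_1$ we use Lemma 6.1. By (10), $v_l\le(1+\beta_l/w_l)\rho_n$ there. Also $N_l\le n$, so $|I_1|\le n$ and $\delta_l^2\sqrt n\ge n^{1/4}$. The remainder terms therefore add up to at most
$$C\rho_n\sum_{l\in I_1}(1+\beta_l/w_l)e^{-c\delta_l^2D_l}+Cne^{-cn^{1/4}}=o(\rho_n).$$
Consequently, uniformly over $\mathcal P$, the risk is at most
$$\sum_{l\in I_0}v_l(\pi)+(1+o(1))\sum_{l\notin I_0}H(e_l,v_l(\pi))+o(\rho_n).\tag{12}$$
Finally, by (11) and dominated convergence,
$$\Phi(v1_{I_0})\le\sum_l\{\min(v_l,\alpha_l)/w_l\}^q\to0.\tag{13}$$
So (9) applies with $u=v$ and any fixed $M$ once $n$ is large. Hence (12) is at most $(1+o(1))\rho_n$. □

**Proof of the lower bound in Theorem 3.1.** Fix $0<\epsilon<1/4$. Choose $L$ such that $\sum_{l>L}e^{-\epsilon^2N_l/8}\le\epsilon/2$ and $\epsilon\sqrt{N_l}/2\ge1/\epsilon$ for $l>L$. Then choose $0<\eta<\epsilon$ with
$$\sum_{l\le L}(\eta^2/w_l)^q\le1-(1+\epsilon)^{-q}.$$

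For each $n$, take a finitely supported $e^*$ with $\Phi(e^*)\le1$ and $\sum H(e_l^*,v_l)\ge(1-\epsilon)\rho_n$. Put $e_l=(1+\epsilon)^{-3}\min(e_l^*,v_l/\epsilon)$. Since $H(v/\epsilon,v)=v/(1+\epsilon)$ and $e_l=(1+e_l/v_l)H(e_l,v_l)$,
$$\sum_lH(e_l,v_l)\ge\frac{1-\epsilon}{(1+\epsilon)^4}\rho_n,\qquad \sigma^2:=\sum_le_l\le(1+1/\epsilon)\rho_n\to0.\tag{14}$$

Define $h_z$ by (2), using only the degrees with $e_l>0$. Apply Lemma 2.1 to each group of degrees $2^k\le\log_2(2l)<2^{k+1}$. For standard Gaussian $z$, condition (C2) gives
$$E\|h_z\|_\infty\le C\sum_{k\ge0}2^{k/2}\min(\sigma,2^{-kp/2})\to0.$$
With $z_l=(z_{lj})_j$, let
$$A=\{z:\|h_z\|_\infty\le\eta/2,\ \ |z_l|\le(1+\epsilon/2)\sqrt{N_l}\text{ for all }l>L\}.$$
By Gaussian concentration, the constraint on $z_l$ fails with probability at most $e^{-\epsilon^2N_l/8}$. So the compact set $A$ has measure at least $1-\epsilon$ for large $n$.

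For large $n$ and $z\in A^+$, we have $\|h_z\|_\infty\le\eta/2+\sigma/\epsilon\le\eta$. Hence $e_l(h_z)\le\eta^2$ for $l\le L$. For $l>L$ we have $|z_l|\le(1+\epsilon)\sqrt{N_l}$, so $e_l(h_z)\le e_l^*/(1+\epsilon)$. By (C1) and the choice of $\eta$, it follows that $1+h_z\in\mathcal P$. Also $T(1+h_z)\ge1-\epsilon$.

Apply Lemma 6.2 with $m=1$, $\varphi_z=Th_z$ and $b$ the coordinate vector of $z_{lj}$. Then $n\int\varphi_b^2=e_l/v_l$. Multiplying by $e_l/N_l$ and summing, Bessel's inequality gives
$$R_n(\mathcal P)\ge\frac{1-\epsilon}{(1+2\epsilon)^2}\sum_lH(e_l,v_l).$$
Use (14) and let $\epsilon\to0$. This completes the proofs of Theorems 3.1 and 3.2. □

**Proof of Theorem 3.3.** We choose integers $l_1<L_1<l_2<L_2<\cdots$ and increasing sample sizes $n_k$ inductively. For $l\notin\{l_k\}$, put $\lambda_l=3^{-l}/N_l$.

Choose $l_k$ with $e^{\tau N_{l_k}}a_{l_k}^2w_{l_k}\le1/k$, and abbreviate $N=N_{l_k}$, $w=w_{l_k}$ and $w'=Q/a_{l_k}^2$. Choose $L_k$ so that in both classes the energy beyond degree $L_k$ is at most $w$. Then take $n_k$ so large that
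$$\sum_{l\le L_k,\ l\ne l_k}\frac{N_l}{n_k\lambda_l^2}\le w,\qquad \lambda_{l_k}:=\Big(\frac{\tau N}{n_kw'}\Big)^{1/2}\le\frac{3^{-l_k}}N.$$
The function $f=1+\sum\lambda_lN_lP_l$ is a continuous sampling density, and $f\ge1/2$.

Let $n=n_k$, so that $v_{l_k}=w'/\tau$. Estimate the other degrees up to $L_k$ by $U_l$, and those beyond $L_k$ by zero. Using $0$ or $\tau U_{l_k}/(1+\tau)$ in degree $l_k$ gives, respectively,
$$R_n(\mathcal P)\le3w,\qquad R_n(\mathcal W)\le\frac{w'}{1+\tau}+2w\sim\frac{w'}{1+\tau}.$$

Lemma 2.1 is also valid for $d=1$, and $E|z|\ge\sqrt N/2$ in $\mathbb R^N$. So there is $h\in\mathcal H_{l_k}$ with $\|h\|^2=w'$ and $\|h\|_\infty\le C(w'\log2l_k)^{1/2}\to0$. Thus $1+h\in\mathcal W$ for large $k$.

Fix $0<\epsilon<1$ and let $\mathcal E=\{\|\tilde\pi-1\|^2>\epsilon^2w'\}$. Since $1\in\mathcal P$, the hypothesis gives $\Pr_1(\mathcal E)=O(w/w')$. The likelihood ratio of the prior $1+h$ to the prior $1$ has second moment $(1+\lambda_{l_k}^2w')^n\le e^{\tau N}$. By Cauchy–Schwarz,
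$$\Pr\nolimits_{1+h}(\mathcal E)^2=O(e^{\tau N}w/w')\to0.$$
The risk at $1+h$ is therefore at least $(1-\epsilon)^2(1-o(1))w'$. Let $\epsilon\to0$. □

**Proof of Theorem 3.4.** If $h$ contains only degrees above $L$, then
$$\|h\|_\infty\le\|h\|_s\Big(\sum_{l>L}N_la_l^{-2}\Big)^{1/2},$$
and the series converges because $s>d/2$. In particular, the densities in $\mathcal W$ are bounded by some $B\ge1$, and $\rho_n\le\rho_n^*\le B\rho_n\to0$. Taking fixed positive energies in the first $k$ degrees shows that $\liminf n\rho_n\ge k$ for every $k$. Hence $n\rho_n^*\to\infty$.

Fix $0<\epsilon<1/4$. Choose $L$ so that $\|h\|_\infty\le\epsilon^2/2$ whenever $\|h\|_s^2\le Q$ and $h$ contains only degrees above $L$. For $\pi\in\mathcal W$, let $\pi_{\le L}$ be its part of degree at most $L$, and put
$$g=\frac{\pi_{\le L}+2\epsilon}{1+2\epsilon},\qquad m=Tg,\qquad u_l=v_l(g),\qquad Q'=Q-\|g\|_s^2.$$
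Then $(1+2\epsilon)g\ge\pi+\epsilon$ and $g\in\mathcal W$. It follows that
$$\begin{gathered}
\epsilon/2\le m\le B,\qquad \epsilon v_l/2\le u_l\le Bv_l,\qquad v_l(\pi)\le(1+2\epsilon)u_l,\\
Q'\ge\max\{\epsilon Q,\ Q-\|\pi_{\le L}\|_s^2\}.
\end{gathered}\tag{15}$$

*Upper bounds.* The function
$$\Psi(t,g)=t^2(Q-\|g\|_s^2)+\sum_lv_l(g)(1-ta_l)_+^2$$
is convex and continuous in $t>0$. It is concave and upper semicontinuous in $g$ on the compact convex set $\mathcal W\subset L^2$. By (4) and the minimax theorem of Sion (1958), some $t$ has $\sup_g\Psi(t,g)\le(1+\epsilon)\rho_n^*$.

Use $U_l$ for $l\le L$ and $(1-ta_l)_+U_l$ for $l>L$. By (15), the risk at $\pi$ is at most
$$O(1/n)+t^2\sum_{l>L}a_l^2e_l(\pi)+\sum_lv_l(\pi)(1-ta_l)_+^2\le O(1/n)+(1+2\epsilon)\Psi(t,g).$$
This proves the upper bound in (i).

For (iii), let $K$ bound the condition numbers. Then $\|T_l^{-1}\|_{HS}^2\ge N_l\|T_l^{-1}\|^2/K^2$, which gives (6). Also $v_l(\pi)\ge v_l/K^2$, so the proofs of (12) and (13) apply to $\hat\pi$ on $\mathcal W$. For large $n$, the set $I_0$ contains $1,\dots,L$.

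In (12), bound $v_l(\pi)$ by $(1+2\epsilon)u_l$. Then use (9) with $\Phi(e)=\sum a_l^2e_l/Q'$ and the sequence $e_l(\pi)1_{\{l>L\}}$. By (13) and (15), its hypothesis holds uniformly in $\pi$ for large $n$. Hence $R_n(\hat\pi,\mathcal W)\le(1+2\epsilon+o(1))\rho_n^*$. It remains to prove the lower bounds in (i) and (ii).

*Allocation of energy.* Choose $\pi$ with $\Pi(v(\pi),Q-\|\pi\|_s^2)\ge(1-\epsilon)\rho_n^*$, and form $g,m,u,Q'$ as above. Then $r=\Pi(u,Q')$ satisfies
$$(1-\epsilon)(1+2\epsilon)^{-1}\rho_n^*\le r\le\rho_n^*.$$
Let $t_0$ be the solution in (4) for $(u,Q')$, and put $t=\max\{t_0,(\epsilon r/Q')^{1/2}\}$. From (4),
$$\epsilon r/Q\le t^2\le r/(\epsilon Q),\qquad (1-\epsilon)r\le\sum_lu_l(1-ta_l)_+\le r.\tag{16}$$

Let $\zeta=\epsilon^3/\{2B(L+1)\}$. Take $\gamma=1-\epsilon$ for (ii) and $\gamma=\epsilon^2/4$ for (i). Put
$$c_l=\gamma\min\big\{((ta_l)^{-1}-1)_+,\ 1/\epsilon,\ \zeta(l-L)_+\big\},$$
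with the value $0$ at $l=0$. The last entry of the minimum affects only a bounded set of degrees. Therefore
$$\sum_la_l^2c_lu_l\le\gamma Q',\qquad \sum_l\frac{c_lu_l}{1+c_l}\ge\gamma(1-\epsilon)^2r-O(1/n).\tag{17}$$
The function $x\mapsto\min\{(x^{-s}-1)_+,1/\epsilon\}$ is uniformly continuous. The sequence $(ta_l)^{1/s}$ has increments $O(t^{1/s})$, and $t\to0$. So for large $n$,
$$|c_{l+1}-c_l|\le\zeta\quad\text{for all }l.\tag{18}$$

*The perturbation.* Split the active degrees into the finite sets $J=\{l:c_l>\zeta\}$ and $J'=\{l:0<c_l\le\zeta\}$. If either is empty, omit the corresponding part below. Take the $Y_{lj}$ to be right singular vectors of $T_l$, with singular values $\sigma_{lj}$, and let $f_{lj}=(T_l^{-1})^*Y_{lj}$. Then
$$nu_l=\sum_j\int mf_{lj}^2,\qquad nv_l=\sum_j\sigma_{lj}^{-2}.$$

On the Euclidean space $\mathcal V=\bigoplus_{l\in J}\mathcal H_l$, let $M$ be multiplication by $m$ followed by projection on $\mathcal V$. It is positive definite, and $\|M\|\le B$. Let $S$ multiply $\mathcal H_l$ by $\sqrt{c_l}$ for $l\in J$, and by zero otherwise. For $z\in\mathcal V$ and signs $\xi_{lj}=\pm1$, put $h=h_z+h'$, where
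$$h_z=n^{-1/2}T^{-1}SM^{1/2}z,\qquad h'=\sum_{l\in J'}\sum_j\xi_{lj}\tau_{lj}Y_{lj},\qquad \tau_{lj}^2=\frac{c_lu_l}{nv_l\sigma_{lj}^2}.$$
For $l\in J$ and $b_{lj}=M^{1/2}f_{lj}$,
$$\langle h,Y_{lj}\rangle=(c_l/n)^{1/2}\langle b_{lj},z\rangle,\qquad |b_{lj}|^2=\int mf_{lj}^2.\tag{19}$$

The norm $\|h\|_s$ does not depend on the signs. For standard Gaussian $z$ we have $Ee_l(h)=c_lu_l$ in every degree, so $E\|h\|_s^2\le\gamma Q'$. Put $\Lambda=\sup_{|z|=1}\|h_z\|_s$. Diagonalizing the quadratic form gives $\Lambda^2\le\gamma Q'$ and $\operatorname{Var}\|h\|_s^2\le2\Lambda^2Q$.

*Support of the prior.* For (i), let $A=\{z:\|h\|_s^2\le Q'/4\}$. By Markov's inequality, its Gaussian measure is at least $1-\epsilon^2$. On $A^+$ we have $\|h\|_s\le\sqrt{Q'}/2+\Lambda/\epsilon\le\sqrt{Q'}$.

For (ii), we first show that $\Lambda\to0$. Define $\eta$ by $(1+\eta)^s=1+\zeta/2$. If $l\in J$, then $ta_l\le1/(1+\zeta)$, so $1-ta_k\ge\zeta/4$ for all $k\le(1+\eta)l$. By (15) and (16),
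$$\sum_{k\le(1+\eta)l}v_k\le\frac{8r}{\epsilon\zeta}.$$
Using (6) for large $l$ and $nr\to\infty$ for bounded $l$, we obtain $\max_{l\in J}\|T_l^{-1}\|^2/n=o(r)$. Since $a_l^2c_l\le t^{-2}$, (16) gives
$$\Lambda^2\le Bt^{-2}\max_{l\in J}\|T_l^{-1}\|^2/n\to0.$$
Let $A=\{z:\|h\|_s^2\le(1-\epsilon/2)Q'\}$. By Chebyshev's inequality its measure tends to one, and $\|h\|_s^2\le Q'$ on $A^+$ for large $n$.

In both cases $A$ is compact and $h$ contains only degrees above $L$. So $|h|\le\epsilon^2/2\le\epsilon g$ on $A^+$. It follows that $g+h\in\mathcal W$ and $T(g+h)\ge(1-\epsilon)m$. Give $z$ the density of Lemma 6.2, and take the signs independent and symmetric.

*Risk in $J$.* Condition on the signs, and write $f=f_{lj}$ and $b=b_{lj}$. Then $\sqrt n\,Th_b=S(mf)$. As $m$ has degree at most $L$, the product $mf$ contains only degrees $k$ with $|k-l|\le L$. For these degrees, (18) gives $|c_k1_J(k)-c_l|\le(L+1)\zeta$. Therefore
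$$\int\frac{\{S(mf)-\sqrt{c_l}\,mf\}^2}{m}\le\frac2\epsilon(L+1)\zeta\|mf\|^2\le\epsilon^2|b|^2.$$
By the triangle inequality, $n\int(Th_b)^2/m\le(\sqrt{c_l}+\epsilon)^2|b|^2$. Also $1+(\sqrt{c_l}+\epsilon)^2\le(1+\epsilon)^2(1+c_l)$. By Lemma 6.2 and (19), the Bayes risk in degree $l$ is at least
$$\frac{1-\epsilon}{(1+2\epsilon)^2(1+\epsilon)^2}\,\frac{c_lu_l}{1+c_l}.$$

*Risk in $J'$.* Condition on $z$ and on all signs except $\xi_{lj}$. The Kullback–Leibler divergence between the two sample laws is at most $n$ times the $\chi^2$ distance between the marginals. It is therefore at most
$$\frac{8n\tau_{lj}^2\sigma_{lj}^2}{(1-\epsilon)\epsilon}\le\frac{8\zeta B}{(1-\epsilon)\epsilon}\le8\epsilon^2.$$
Their total variation distance is thus at most $2\epsilon$. Since $(y-\tau)^2+(y+\tau)^2\ge2\tau^2$, the Bayes risk for this coefficient is at least $(1-2\epsilon)\tau_{lj}^2$. Degree $l$ contributes at least $(1-2\epsilon)c_lu_l$.

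Adding over $J\cup J'$ and using (17) gives
$$\liminf R_n(\mathcal W)/\rho_n^*\ge\gamma\,c(\epsilon),$$
where $c(\epsilon)>0$ depends only on $\epsilon$ and tends to $1$ as $\epsilon\to0$. Take $\epsilon=1/5$ for (i), and let $\epsilon\to0$ for (ii). □

## APPENDIX

**Proof of Lemma 2.1.** By (1), $h_z(x)$ is the inner product of $z$ with a vector of length $\sigma$. This gives the first assertion, and shows that $h_z(x)$ has variance $\sigma^2$ when $z$ is standard Gaussian.

On each great circle, $h_z$ is a trigonometric polynomial of degree at most $L$. By Bernstein's inequality, its Lipschitz constant is at most $L\|h_z\|_\infty$. So $\|h_z\|_\infty$ is at most twice the maximum of $|h_z|$ over a $1/(2L)$-net, which can be chosen with at most $(CL)^d$ points. The usual bound for a maximum of Gaussian variables finishes the proof. □

**Proof of Lemma 6.1.** Drop the index $l$, and put $\theta=\pi_l$, $e=\|\theta\|^2$, $v=v_l(\pi)$, $\xi=U-\theta$ and $G=\min(D,\sqrt n)$. Since $v_l\le1$, we have $3\le N\le n$ and $G\ge\sqrt N$.

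The quantities $\|V_i\|^2$, $nv$ and $nv_l$ all lie between $N\|T_l\|^{-2}$ and $N\|T_l^{-1}\|^2$. The ratio of these bounds is at most $K^2$. For $y\in\mathcal H_l$, we have $\langle V_1,y\rangle=f(X_1)$ with $f=(T_l^{-1})^*y$. In the first case of the lemma,
$$\int f^2T\pi\le B\|f\|_\infty\|f\|\le B\sqrt N\|f\|^2.$$
In the second case, the integral is at most $B\|f\|^2$. In both cases,
$$E\langle V_1,y\rangle^2\le Cnv\|y\|^2/D.\tag{20}$$

Let $\tau=(1+\delta)\hat v$ and $\gamma=\min(1,\tau/\|U\|^2)$. Then $\tilde U-\theta=(1-\gamma)\xi-\gamma\theta$, and $\gamma\|U\|^2=\tau$ unless $\gamma=1$. Hence
$$\|\tilde U-\theta\|^2=\gamma e+(1-\gamma)(\|\xi\|^2-\tau)\le\gamma e+(\|\xi\|^2-\tau)_+.\tag{21}$$

By Hoeffding's inequality, the event $\Omega=\{|\hat v-v|\le\delta v/4\}$ fails with probability at most $2e^{-cn\delta^2}$. The loss never exceeds $Cnv$, and $n\delta^2\ge n^{3/4}$. So $\Omega^c$ contributes at most $Cve^{-c\delta^2G}$ to the risk. On $\Omega$ we have $(1+\delta/2)v\le\tau\le(1+2\delta)v$.

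For the first term of (21), write $\|U\|^2=\hat v+W$, where $W=n^{-2}\sum_{i\ne j}\langle V_i,V_j\rangle$ has mean $(1-1/n)e$. The variance formula for $U$-statistics and (20) give
$$\operatorname{Var}W\le\frac4nE\langle V_1,\theta\rangle^2+\frac2{n^2}E\langle V_1,V_2\rangle^2\le\frac{Cv(e+v)}{\sqrt N}\le C\delta^4v(e+v).$$
So $W\ge EW-\delta(e+v)/4$, except with probability at most $C\delta^2v/(e+v)$. When this inequality and $\Omega$ both hold, $\|U\|^2\ge(1-3\delta/4)(e+v)$, because $1/n\le\delta/2$. Therefore
$$E(\gamma e1_\Omega)\le\Big(\frac{1+2\delta}{1-3\delta/4}+C\delta^2\Big)\frac{ev}{e+v}\le(1+C\delta)H(e,v).$$

For the second term we use the inequality of Bousquet (2002). Let $S=\sup_f\sum_if(X_i)$, over a countable class of centred functions bounded by $b$ and with variances at most $\sigma^2$. Then, for $x>0$,
$$\Pr\big\{S\ge ES+\sqrt{2x(n\sigma^2+2bES)}+bx/3\big\}\le e^{-x}.$$
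Apply this to $S=n\|\xi\|$. Here $ES\le n\sqrt v$ and $b=C\sqrt{nv}$, and (20) allows $\sigma^2=Cnv/D$. We obtain
$$\Pr\{\|\xi\|>(1+t)\sqrt v\}\le\exp\{-cG\min(t,t^2)\}.$$
Since $1+\delta/2\ge(1+\delta/5)^2$ and $G\delta\ge1$,
$$E\{\|\xi\|^2-(1+\delta/2)v\}_+\le2v\int_{\delta/5}^\infty(1+t)e^{-cG\delta t/5}\,dt\le Cve^{-c'\delta^2G}.$$
Adding the three contributions and using $v\le K^2v_l$ proves the lemma. □

**Proof of Lemma 6.2.** Let $\phi$ be the standard Gaussian density and $\chi(z)=(1-\epsilon\operatorname{dist}(z,A))_+$. Put $\omega=\chi^2\phi/\int\chi^2\phi$, and let $\partial$ denote differentiation along $b$. Since $|\partial\chi|\le\epsilon|b|$ almost everywhere,
$$\int\frac{(\partial\omega)^2}{\omega}\le\frac1{1-\epsilon}\int(2\partial\chi-\langle b,z\rangle\chi)^2\phi\le\frac{(1+2\epsilon)^2}{1-\epsilon}|b|^2.$$

We may assume that $\psi$ is bounded, because $A^+$ is bounded. The joint density $\ell=\omega(z)\prod_im_z(x_i)$ is Lipschitz and compactly supported in $z$. Integration by parts gives
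$$E\{(\psi-\langle b,z\rangle)\,\partial\log\ell\}=|b|^2.$$
Since $\int\varphi_b=0$, the terms of the score are uncorrelated. Thus
$$E(\partial\log\ell)^2=\int\frac{(\partial\omega)^2}{\omega}+nE\int\frac{\varphi_b^2}{m_z}\le\frac{(1+2\epsilon)^2}{1-\epsilon}\Big(|b|^2+n\int\frac{\varphi_b^2}m\Big).$$
The Cauchy–Schwarz inequality completes the proof. □

## REFERENCES

Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. *Math. Comp.* **28** 239–251.

Belitser, E. N. and Levit, B. Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** 259–273.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

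Cavalier, L. and Tsybakov, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* **123** 323–354.

Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, New York.

Delattre, S., Hoffmann, M., Picard, D. and Vareschi, T. (2012). Blockwise SVD with error in the operator and application to blind deconvolution. *Electron. J. Stat.* **6** 2274–2308.

Healy, D. M., Hendriks, H. and Kim, P. T. (1998). Spherical deconvolution. *J. Multivariate Anal.* **67** 1–22.

Healy, D. M. and Kim, P. T. (1996). An empirical Bayes approach to directional data and efficient computation on the sphere. *Ann. Statist.* **24** 232–254.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* **32** 1781–1804.

Kerkyacharian, G., Pham Ngoc, T. M. and Picard, D. (2011). Localized spherical deconvolution. *Ann. Statist.* **39** 1042–1068.

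Kim, P. T. and Koo, J.-Y. (2000). Directional mixture models and optimal estimation of the mixing density. *Canad. J. Statist.* **28** 383–398.

Kim, P. T. and Koo, J.-Y. (2002). Optimal spherical deconvolution. *J. Multivariate Anal.* **80** 21–42.

Kim, P. T., Koo, J.-Y. and Park, H. J. (2004). Sharp minimaxity and spherical deconvolution for super-smooth error distributions. *J. Multivariate Anal.* **90** 384–392.

Klopp, O. and Noskov, F. (2026). Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637.

Koo, J.-Y. and Kim, P. T. (2008). Sharp adaptation for spherical inverse problems with applications to medical imaging. *J. Multivariate Anal.* **99** 165–190.

Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences.* Wiley, New York.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

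Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. *Bernoulli* **12** 351–370.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

Tsybakov, A. B. (2000). On the best rate of adaptive estimation in some inverse problems. *C. R. Acad. Sci. Paris Sér. I Math.* **330** 835–840.
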